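# A continuum of long time scales from fluctuating synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Bialek found that their maximum entropy ensembles of symmetric linear networks have power-law correlations at only one value of the interaction strength. We construct a maximum entropy ensemble that has them at every larger value. Each connection is the sum of a persistent Gaussian part and a Gaussian fluctuation of any fixed relative size, and the network of $N$ neurons must be stable for $n$ independent draws of the fluctuations. For $n\gg N$ and $\log n\ll N$, we prove that the correlation function converges to an explicit, bounded limit with a $t^{-1/2}$ tail. A sufficiently generous cap on the activity does not change this limit. Both ends of the window are sharp: correlations have a plateau when $1\ll n\ll N$, and decay exponentially when $n$ is exponentially large. If stability is the only constraint and $n\to\infty$ at most polynomially in $N$, the longest time scale is of order $N^2/n+N^{2/3}$, up to a logarithm. In the same setting, past stability begins to predict future stability when $n$ is of order $N^{4/3}$.

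## I. Introduction

Neural activity and behavior remain correlated for far longer than a single neuron takes to relax, and in several systems the correlations are close to scale invariant [1, 2]. Recurrent connections can account for slow dynamics. In a linear network, every eigenvalue of the connection matrix near the stability threshold gives a slow mode [3]. A power law asks for more, because a continuum of eigenvalues must reach the threshold without piling up against it. What would hold the spectrum there?

Chen and Bialek [4] made this question precise by drawing symmetric connection matrices from maximum entropy ensembles. A constraint on stability, or on the mean-square activity, produced one long time scale over a range of parameters. A power law appeared only at the critical interaction strength. They left open whether a continuum of slow modes can be generic.

Several proposed mechanisms add dynamical variables, such as anti-Hebbian weights [5] or gates [6]. The closest result to ours is that of McClain *et al.* [7]. They add a nonlinear unit that controls the recurrent gain, linearize about the resulting fixed point, and find $t^{-1/2}$ correlations up to times $N^{2/3}$ for all large interaction strengths. They argue that some mechanism beyond the couplings is needed.

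Here we show that a critical phase exists in the original setting of linear dynamics, symmetric all-to-all connections and maximum entropy. We use the fact that synaptic strengths fluctuate spontaneously [8], so a network has to be stable on many occasions, each with slightly different connections. We solve the ensemble in which the constraint of Ref. [4] is imposed on $n$ such occasions, with independent Gaussian fluctuations. When $n\gg N$ and $\log n\ll N$, the whole supercritical phase of Ref. [4] becomes critical.

The idea of coupling several constrained copies to a common center appears in the robust ensembles of Baldassi *et al.* [9]. Imposing a constraint on sampled perturbations is the scenario approach of control theory [10]. Our contribution is the spectrum, time scales and thresholds that this produces for random networks. We state the results in Sec. III and prove them in the appendices.

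## II. Setup

As in Ref. [4], the activities obey

$$\dot x_i=-x_i+\sum_jM_{ij}x_j+\zeta_i(t),\qquad \langle\zeta_i(t)\zeta_j(t')\rangle=2\delta_{ij}\delta(t-t').$$

The matrix $M$ is real and symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and empirical spectral distribution $\nu_M$. It is stable if the gap $g_0=1-\lambda_1$ is positive. The modes then relax at rates $k_i=1-\lambda_i=1/\tau_i$, and the correlation function and mean-square activity are

$$C_N(t)=\frac1N\sum_i\frac{e^{-k_it}}{k_i},\qquad \mu(M)=C_N(0).$$

We put $R_N=C_N/\mu$. The two time scales of interest are

$$\tau_{\max}=\frac1{g_0},\qquad \tau_{\rm corr}=\int_0^\infty R_N(t)\,dt=\frac{\sum_i\tau_i^2}{N\mu}.$$

A GOE matrix $W$ has density proportional to $\exp(-\frac N4\operatorname{Tr}W^2)$. The limiting spectrum of $\sigma W$ is the semicircle law $\mathrm{sc}_\sigma$ on $[-2\sigma,2\sigma]$.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Limits are taken as $N\to\infty$, and $a\ll b$ means $a/b\to0$. For random quantities, $X\lesssim Y$ means that $X/Y$ is bounded in probability, and $X\asymp Y$ means that this holds in both directions. The letter $\kappa$ denotes constants that depend only on the fixed parameters of the model and may change from line to line.

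## III. Time scales for ensembles with repeated constraints

### A. Models 1–3: constraining a single matrix

Model 1 of Ref. [4] is $M=(c/\sqrt2)W$. At large $N$ it is unstable above the critical interaction strength $c=1/\sqrt2$, and at that value its correlations decay as $t^{-1/2}$.

Model 2 conditions on stability. Above the critical strength, the spectral density diverges as $(1-\lambda)^{-1/2}$ [11], and a single time scale of order $N^2$ dominates the correlations.

Model 3 constrains the activity through a potential $\xi/(1-\lambda)$ acting on each eigenvalue. Its spectrum has a gap for every $\xi>0$.

### B. Model 4: the same constraint on many occasions

Let $W_0,\dots,W_n$ be independent GOE matrices, with joint law $P_0$. Fix $s,\sigma>0$. The persistent connections and the connections on occasion $a$ are

$$B=sW_0,\qquad M_a=B+\sigma W_a,\qquad a=1,\dots,n .$$

Each $M_a$ is distributed as Model 1. **Throughout, we assume that it is supercritical:**

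$$c^2=2(s^2+\sigma^2)>\tfrac12 .$$

Fix also a cap $\bar\mu\in(0,\infty]$ on the activity. A matrix passes the check if it lies in the convex set

$$\mathcal A=\{M:\ \lambda_1(M)<1,\ \mu(M)<\bar\mu\}.$$

Model 4 is the law $P$ obtained by conditioning $P_0$ on $M_1,\dots,M_n\in\mathcal A$. We study the network on one occasion, $M=M_1$. The choice $n=1$, $\bar\mu=\infty$ is exactly Model 2.

Let $\bar M$ be the average of the $M_a$. Their joint density is proportional to

$$\exp\Big[-\frac{N\operatorname{Tr}\bar M^2}{4(s^2+\sigma^2/n)}-\frac N{4\sigma^2}\sum_a\operatorname{Tr}(M_a-\bar M)^2\Big]\prod_a\mathbf 1_{\mathcal A}(M_a).$$

This is the maximum entropy distribution on $\mathcal A^n$ with given mean squares for the average connections and for their fluctuations.

#### 1. The spectral density

Under $P_0$, the spectrum of $B$ obeys a large deviation principle at speed $N^2$ [12]. Its rate function is convex, has compact level sets, and is given by

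$$I(\nu)=\int\frac{x^2}{4s^2}\,d\nu(x)-\frac12\iint\log|x-x'|\,d\nu(x)\,d\nu(x')-I_0,$$

where $I_0$ makes the minimum zero. Adding unconstrained noise $\sigma W$ turns a spectrum $\nu$ into the free convolution $\nu\boxplus\mathrm{sc}_\sigma$ [13]. Let $\mathcal F$ be the set of $\nu$ for which this convolution is supported in $(-\infty,1]$.

**Theorem 1.** *(a) The function $I$ has a unique minimizer $\nu_*$ on $\mathcal F$. There are $w<1$ and $\xi>0$ such that $\nu_*$ is the equilibrium measure of the potential*

$$V(x)=\frac{x^2}{4s^2}+\frac{\xi}{w-x},\qquad x<w .$$

*Its support is a compact interval strictly below $w$, and the moments $m_j=\int(w-x)^{-j}d\nu_*$ satisfy*

$$w+\sigma^2m_1=1,\qquad \sigma^2m_2=1. \tag{1}$$

*The density $\rho_*$ of $\nu_*\boxplus\mathrm{sc}_\sigma$ has its right edge exactly at $1$, with*

$$\rho_*(1-k)\sim\frac{\sqrt k}{\pi\sigma^3\sqrt{m_3}}\quad(k\downarrow0),\qquad \mu_*:=\int\frac{\rho_*(\lambda)}{1-\lambda}\,d\lambda=m_1<\frac1\sigma . \tag{2}$$

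*(b) If $\bar\mu>\mu_*$, $n\to\infty$ and $\log n\ll N$, then $\nu_B\to\nu_*$ and $\nu_M\to\rho_*$ weakly, in probability.*

The persistent connections thus have the spectrum of Model 3, with the wall moved to $w$. That potential emerges even when stability is the only constraint, and its parameters are selected by the ensemble. The gap of Model 3 is a safety margin, which the fluctuations use up exactly.

In the variable $y=w-x$, the density of $\nu_*$ is

$$\frac{\sqrt{r^2-(y-y_0)^2}}{2\pi s^2}\Big[1+\beta\Big(\frac{y_0}{y}+\frac{y_0^2-r^2}{y^2}\Big)\Big], \tag{3}$$

where $\beta=2s^2\xi(y_0^2-r^2)^{-3/2}$, $w=(1-\beta)y_0$ and $r^2=4s^2/(1+2\beta)$.

By (2), the correlation function of the limiting density has a power-law tail:

$$C_*(t):=\int_0^\infty\rho_*(1-k)\frac{e^{-kt}}k\,dk\ \sim\ \frac1{\sigma^3\sqrt{\pi m_3\,t}}\qquad(t\to\infty). \tag{4}$$

#### 2. Correlations in three phases

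Convergence of the spectrum does not imply convergence of the correlations. A single eigenvalue within $1/N$ of the threshold is invisible in $\rho_*$, but contributes at order one to $C_N$. The number of checks decides whether this happens.

**Theorem 2.** *Let $\mu_*<\bar\mu\le\infty$.*

*(i) If $1\ll n\ll N$, then in probability $\mu(M)\to\bar\mu$ and, for each fixed $t$,*

$$R_N(t)\to1-\frac{\mu_*-C_*(t)}{\bar\mu}.$$

*This limit has a plateau at height $1-\mu_*/\bar\mu>0$.*

*(ii) If $n\gg N$ and $\log n\ll N$, then in probability*

$$\sup_{t\ge0}|C_N(t)-C_*(t)|\to0 .$$

*(iii) If $n\ge e^{\alpha N}$ for a fixed $\alpha>0$, there is $\delta>0$ with $P(g_0>\delta)\to1$. On this event $R_N(t)\le e^{-\delta t}$.*

Part (ii) is our main result. It gives the tail (4) for every supercritical $c$ and every division of the variance into a persistent and a fluctuating part. The cap needs no adjustment either. Any $\bar\mu\ge1/\sigma$ works for all $c$, and its value drops out of the limit.

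The threshold $n\sim N$ has a simple heuristic explanation. The Gaussian weight pushes the spectrum of $B$ toward instability with a force of order $N^2$, and the $n$ occasions share this load. Each is pressed against the wall with a force $\Pi\sim N^2/n$. While this force dominates, the gap is about $1/\Pi$, so the slowest mode contributes about $N/n$ to the activity. For $n\gg N$, the load on one occasion is too small to affect its correlations, but the total load still holds the edge at the threshold.

#### 3. Finite size effects

Let $p_n$ be the probability, under $P_0$, that a network which has passed $n-1$ checks also passes the $n$th. Put $\ell=\log(e+nN^{-4/3})$.

**Theorem 3.** *Let $\bar\mu=\infty$, $n\to\infty$ and $\log n\ll N$.*

*(a) The longest time scale satisfies*

$$\frac{N^2}n+\frac{N^{2/3}}\ell\ \lesssim\ \tau_{\max}\ \lesssim\ \frac{N^2}n+N^{2/3}.$$

*(b) For large $N$, we have $p_n\le\kappa n/N^{4/3}$ and $1-p_n\le\kappa N^{4/3}/n$.*

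*(c) If also $n\gg N^{4/3}$, then $C_N(t)\asymp t^{-1/2}$ along every deterministic sequence of times with $1\le t\le N^{2/3}/\ell$. Moreover $N^{1/3}\ell^{-1/2}\lesssim\tau_{\rm corr}\lesssim N^{1/3}$.*

Part (a) connects the scale $N^2$ of Model 2 to the scale $N^{2/3}$ of the critically tuned Model 1. By (c), when $n\gg N^{4/3}$ is polynomial in $N$, the power law lasts until the cutoff of the tuned model, up to a logarithm.

By (b), a network that has passed $n\gg N^{4/3}$ checks is very likely to be stable on a new occasion. Its law there approaches that of $M_1$ in the model with $n+1$ checks, in total variation, so it has the same power law. The number of checks needed is much smaller than the number of synapses.

## IV. Discussion

Within symmetric linear maximum entropy ensembles, a continuum of slow modes needs no tuning of the interaction strength. It is enough that the synapses fluctuate and that stability is required repeatedly. The fluctuations spread out the eigenvalues that would accumulate at the wall, while entropy prevents the network from keeping a larger margin than it needs. The exponents agree with those found by gain control [7], but here the dynamics remain linear and no unit is added.

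The construction has limits. Like Models 2 and 3, it specifies an ensemble, and we have not given a plasticity rule that samples it. The fluctuations are Gaussian, symmetric, constant during an occasion, and independent before conditioning. Their size $\sigma$ is arbitrary but fixed, and we claim no uniformity as $\sigma\to0$. We have not determined the correlations in the crossover $n\asymp N$, the exact logarithm in Theorem 3, or the analog of that theorem for a finite cap.

## Appendix A: The limiting spectral density

Here we prove Theorem 1(a).

**The edge of a free convolution.** Put $G_\nu(z)=\int(z-x)^{-1}d\nu(x)$ and $\Phi_\nu(z)=z+\sigma^2G_\nu(z)$, and define

$$v(u)=\inf\Big\{v\ge0:\ \sigma^2\int\frac{d\nu(x)}{(u-x)^2+v^2}\le1\Big\}.$$

Biane [14] proved the following for every probability measure $\nu$ on $\mathbb R$.

- The function $v$ is continuous, and $\psi(u)=\Phi_\nu(u+iv(u))$ is an increasing homeomorphism of $\mathbb R$.
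- The density of $\nu\boxplus\mathrm{sc}_\sigma$ at $\psi(u)$ is $v(u)/(\pi\sigma^2)$.
- On and above the graph of $v$, we have $G_{\nu\boxplus\mathrm{sc}_\sigma}\circ\Phi_\nu=G_\nu$.

Let $x_+=\sup\operatorname{supp}\nu$. The integral $\int(u-x)^{-2}d\nu(x)$ is infinite for $\nu$-almost every $u$, so $\sup\{u:v(u)>0\}\ge x_+$. For $u>x_+$, we have $v(u)>0$ exactly when $\Phi_\nu'(u)<0$, and $\Phi_\nu$ is convex there. The right edge of $\nu\boxplus\mathrm{sc}_\sigma$ is therefore

$$e(\nu)=\min_{u\ge x_+}\Phi_\nu(u),$$

with $e(\nu)=\infty$ if $x_+=\infty$. Thus $\mathcal F=\{\nu:e(\nu)\le1\}$.

**Existence and uniqueness.** Free convolution is weakly continuous [15], so $\mathcal F$ is closed. It contains a translated semicircle, on which $I$ is finite. Hence a minimizer exists.

Given two minimizers, average their quantile functions, and average the points at which their $\Phi$'s are smallest. The resulting measure lies in $\mathcal F$, because $(u,x)\mapsto1/(u-x)$ is convex on $u>x$. As functions of the quantile function, the logarithmic term in $I$ is convex and the quadratic term is strictly convex. So the two minimizers coincide.

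**Identification.** Let $w$ attain the minimum defining $e(\nu_*)$. Then $w<1$, and $\nu_*$ minimizes $I$ among measures on $(-\infty,w)$ that obey the linear constraint

$$G_\nu(w)\le(1-w)/\sigma^2 .$$

A semicircle far to the left obeys it strictly. The Lagrange multiplier theorem for convex problems gives $\xi\ge0$ such that $\nu_*$ minimizes $I(\nu)+\xi G_\nu(w)$ among measures on $(-\infty,w)$ with $I$ and $G_\nu(w)$ finite. If $\xi>0$, the constraint is an equality.

Suppose that $\xi=0$. A small translation to the left makes $G_\nu(w)$ finite and changes $I$ arbitrarily little. So $\nu_*$ minimizes $I$ among all measures on $(-\infty,w]$. This minimizer is known [11]. If $w<2s$, its density diverges as $(w-x)^{-1/2}$, which makes $G_{\nu_*}(w)$ infinite. If $w\ge2s$, it is $\mathrm{sc}_s$, and $e(\mathrm{sc}_s)=2\sqrt{s^2+\sigma^2}>1$. Both cases are impossible, so $\xi>0$.

It follows that $\nu_*$ is the equilibrium measure of $V$, and that the first equation in (1) holds. The potential is convex and analytic on $(-\infty,w)$ and diverges at $w$. Its equilibrium measure is thus supported on a compact interval $[x_-,x_+]$ with $x_+<w$, and has density [16]

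$$\frac{\sqrt{(x-x_-)(x_+-x)}}{\pi}\Big\langle\frac{V'(x)-V'(x')}{x-x'}\Big\rangle,\qquad\text{with}\quad \langle V'(x')\rangle=0,\quad\langle x'V'(x')\rangle=1 .$$

The brackets average $x'$ over the arcsine law on the support. Writing $y=w-x'\in[y_0-r,y_0+r]$, we have $\langle y^{-1}\rangle=(y_0^2-r^2)^{-1/2}$ and $\langle y^{-2}\rangle=y_0(y_0^2-r^2)^{-3/2}$. Substitution gives (3).

Since $w>x_+$, the minimum of $\Phi_{\nu_*}$ is interior. This gives the second equation in (1). Stationarity under translations gives $\int V'\,d\nu_*=0$, that is,

$$\int x\,d\nu_*=-2s^2\xi/\sigma^2 . \tag{A1}$$

**The edge.** Near $w$,

$$\Phi_{\nu_*}(z)=1+\sigma^2m_3(z-w)^2+O(|z-w|^3).$$

So $\psi(u)=1-k$ implies $v(u)\sim\sqrt{k/(\sigma^2m_3)}$ as $k\downarrow0$, which is the first part of (2). Finally,

$$\mu_*=G_{\rho_*}(1)=G_{\nu_*}(w)=m_1<\sqrt{m_2}=1/\sigma .\qquad∎$$

## Appendix B: Convergence of the spectrum and the force on the wall

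Let $d$ be the bounded Lipschitz distance between probability measures. We use three standard facts about a GOE matrix $W$ and a deterministic symmetric matrix $A$.

**(G1)** If $f$ is $L$-Lipschitz in the Hilbert–Schmidt norm, each tail of $f(W)-Ef(W)$ at distance $x$ has probability at most $e^{-Nx^2/4L^2}$, and $\operatorname{Var}f(W)\le2L^2/N$. This applies to $\lambda_1(A+\sigma W)$ with $L=\sigma$. By the Hoffman–Wielandt inequality, it applies to the distance of $\nu_{A+\sigma W}$ from a fixed measure with $L=\sigma/\sqrt N$.

**(G2)** For $\vartheta>0$ and $z>\lambda_1(A)$,

$$E\lambda_1(A+\vartheta W)\le z+\vartheta^2\operatorname{tr}(z-A)^{-1}.$$

In particular $E\lambda_1(W)\le2$. To see this, let $\mathbf g$ be a standard Gaussian vector. On the unit sphere, the increments of $u^\top Wu$ have no larger variance than those of $2\mathbf g\cdot u/\sqrt N$. The Sudakov–Fernique inequality [17] lets us replace the first process by the second in the expected maximum. Completing the square then gives $u^\top Au+2\vartheta\,\mathbf g\cdot u/\sqrt N\le z+\vartheta^2\mathbf g^\top(z-A)^{-1}\mathbf g/N$.

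**(G3)** Uniformly over $A$ with $\operatorname{tr}A^2$ bounded, $E\,d(\nu_{A+\sigma W},\nu_A\boxplus\mathrm{sc}_\sigma)\to0$. Pastur's theorem [13] gives this along sequences for which $\nu_A$ converges, and compactness makes it uniform.

Let $q(B)$ be the probability that $B+\sigma W\in\mathcal A$ for an independent GOE matrix $W$, and put $Z=E_0\,q(B)^n$. Under $P$, the matrix $B$ has density $q^n/Z$ relative to $P_0$. Given $B$, the matrix $W_1$ is a GOE matrix conditioned on an event of probability $q(B)$. Since $Eq^{-n}=1/Z$, Jensen's inequality gives, for every $n$,

$$E\log(1/q)\le n^{-1}\log(1/Z). \tag{B1}$$

In the rest of this appendix we assume the hypotheses of Theorem 1(b).

**The cost of the constraint.** Fix $\delta>0$, and let $\nu_\delta$ be $\nu_*$ translated by $-3\delta$. Let $\mathcal G$ be the set of $B$ whose eigenvalues all lie in $\operatorname{supp}\nu_\delta$ and for which $d(\nu_B,\nu_\delta)\le N^{-1/4}$.

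A sample of $N$ independent points from $\nu_\delta$ has these two properties with probability tending to one. The normalizing constant of the Gaussian eigenvalue density is $e^{-N^2(I_0+o(1))}$ [12]. By the law of large numbers, the ratio of that density to the density of the sample is $e^{-N^2(I(\nu_\delta)+o(1))}$ with probability tending to one. Changing measure gives

$$P_0(\mathcal G)\ge e^{-N^2(I(\nu_\delta)+o(1))}.$$

For $B\in\mathcal G$, (G2) with $z=w-3\delta$ gives $E\lambda_1(B+\sigma W)\le1-3\delta+o(1)$. By (G1) and (G3), outside an event of probability exponentially small in $N$, the top eigenvalue is below $1-\delta$ and the spectrum is as close as we wish to the translate of $\rho_*$. The activity is then below $\bar\mu$, because $G_{\rho_*}(1+3\delta)<\mu_*<\bar\mu$.

Since $\log n\ll N$, we have $q^n\to1$ uniformly on $\mathcal G$. Letting $\delta\to0$,

$$\liminf N^{-2}\log Z\ge-I(\nu_*). \tag{B2}$$

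Also $E\exp(N^2\operatorname{tr}B^2/8s^2)\le2^{N(N+1)/4}/Z$, so Jensen's inequality gives $E\operatorname{tr}B^2\le\kappa$.

**The noise on one occasion is nearly unconstrained.** Let $f(B,W)$ be $L$-Lipschitz in $W$, and let $\bar f(B)$ be its mean over an independent GOE matrix. By (G1), the GOE mean of $\exp[N(f-\bar f)^2/8L^2]$ is at most $3$. After conditioning it is at most $3/q(B)$. Jensen's inequality, (B1) and (B2) give

$$E\big(f(B,W_1)-\bar f(B)\big)^2\le\frac{8L^2}N\,E\log\frac3q\le\kappa L^2\Big(\frac1N+\frac Nn\Big). \tag{B3}$$

**Proof of Theorem 1(b).** Apply (B3) to $f=d(\nu_{B+\sigma W},\nu_B\boxplus\mathrm{sc}_\sigma)$, for which $L^2=\sigma^2/N$. Together with (G3), it shows that $d(\nu_M,\nu_B\boxplus\mathrm{sc}_\sigma)\to0$ in probability.

Let $\mathcal F_\varepsilon$ be the closed set of $\nu$ for which $\nu\boxplus\mathrm{sc}_\sigma$ is at distance at most $\varepsilon$ from the measures on $(-\infty,1]$. Since $M$ is stable, $P(\nu_B\in\mathcal F_\varepsilon)\to1$.

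Let $U$ be an open neighborhood of $\nu_*$. The sets $\mathcal F_\varepsilon$ decrease to $\mathcal F$, the level sets of $I$ are compact, and the minimizer is unique. Hence $\inf_{\mathcal F_\varepsilon\setminus U}I>I(\nu_*)$ for small $\varepsilon$. The large deviation upper bound and (B2) give

$$P(\nu_B\in\mathcal F_\varepsilon\setminus U)\le Z^{-1}P_0(\nu_B\in\mathcal F_\varepsilon\setminus U)\to0 .$$

So $\nu_B\to\nu_*$, and therefore $\nu_M\to\rho_*$. ∎

**The force on the wall.** Define

$$S(\varepsilon)=Z^{-1}P_0(M_1+\varepsilon\in\mathcal A;\ M_2,\dots,M_n\in\mathcal A).$$

Translating $W_1$ by $\varepsilon/\sigma$ times the identity shows that

$$S(\varepsilon)=E\exp\Big(\frac{N^2\varepsilon}{2\sigma}\operatorname{tr}W_1-\frac{N^2\varepsilon^2}{4\sigma^2}\Big).$$

Thus $S$ is smooth. It is also nonincreasing, and we put

$$\Pi=-S'(0)=-\frac{N^2}{2\sigma}E\operatorname{tr}W_1\ge0 .$$

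Marginals of log-concave functions are log-concave [18], so $S$ is log-concave. Consequently

$$P(M+\varepsilon\in\mathcal A)=S(\varepsilon)\le e^{-\Pi\varepsilon}\qquad(\varepsilon\ge0). \tag{B4}$$

Under $P_0$, the centered Gaussian variable $s^{-2}\operatorname{tr}B-\sigma^{-1}\sum_{a=1}^n\operatorname{tr}W_a$ is uncorrelated with every entry of every $M_a$. It is therefore independent of the conditioning, and has mean zero under $P$. By exchangeability, $nE\operatorname{tr}W_1=\sigma s^{-2}E\operatorname{tr}B$.

Theorem 1(b) and the bound on $E\operatorname{tr}B^2$ give $E\operatorname{tr}B\to\int x\,d\nu_*$. With (A1), we obtain

$$\Pi=\Big(\frac{\xi}{\sigma^2}+o(1)\Big)\frac{N^2}n . \tag{B5}$$

## Appendix C: The correlation function in the three phases

Here we prove Theorem 2. The function $(1-e^{-kt})/k$ is bounded and continuous on $k\ge0$. In cases (i) and (ii), Theorem 1(b) therefore gives, for each fixed $t$,

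$$\mu(M)-C_N(t)\to\mu_*-C_*(t)\quad\text{in probability}. \tag{C1}$$

In these two cases it remains to find the limit of $\mu(M)$.

### Case (i): $1\ll n\ll N$

Fix $L<\bar\mu$. If $\mu(M)\le L$, then every $k_i\ge1/(NL)$. For a small fixed $\delta>0$, the matrix $M+\delta/N$ is then stable, with activity at most $L/(1-\delta L)<\bar\mu$. By (B4) and (B5),

$$P(\mu(M)\le L)\le e^{-\delta\Pi/N}\to0 .$$

So $\mu(M)\to\bar\mu$, and (C1) gives the claim.

### Case (ii): $n\gg N$ and $\log n\ll N$

Write $K=1-M$ and $\mu_\varepsilon=\operatorname{tr}(K+\varepsilon)^{-1}$. Put $\eta=(nN)^{-1/2}$, so that $1/n\ll\eta\ll1/N$.

If $\bar\mu<\infty$, then $g_0\ge1/(N\bar\mu)$. If $\bar\mu=\infty$, then $P(g_0<1/N)\to0$ by Eq. (E2) below, whose proof does not use this appendix. In both cases $\eta/g_0\to0$ in probability. Since

$$\mu_\eta\le\mu(M)\le(1+\eta/g_0)\,\mu_\eta,$$

it suffices to show that $\mu_\eta\to\mu_*$.

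Fix $\varepsilon,\theta>0$. Theorem 1(b) gives $\mu_\varepsilon\to G_{\rho_*}(1+\varepsilon)$ in $L^2$. We will bound the remainder $Y=\mu_\eta-\mu_\varepsilon$, which is nonnegative for large $N$.

*Step 1: integration by parts.* Put $D(k)=(k+\eta)^{-1}-(k+\varepsilon)^{-1}$ and $\varphi(k)=D(0)-D(k)$. On $k\ge0$, the function $\varphi$ is bounded, nonnegative and increasing.

Given $B$ and the eigenvectors, the unordered rates have density proportional to

$$\prod_{i<j}|k_i-k_j|\,e^{-N\operatorname{Tr}W_1^2/4},\qquad W_1=(1-B-K)/\sigma,$$

on the allowed region. With the other rates fixed, the allowed values of $k_i$ form a half-line extending to $+\infty$. So the integral of $\partial_{k_i}[\varphi(k_i)\times\text{density}]$ is nonpositive. Summing over $i$,

$$E\Big[\sum_i\varphi'(k_i)+\sum_{i<j}\frac{\varphi(k_i)-\varphi(k_j)}{k_i-k_j}+\frac N{2\sigma}\operatorname{Tr}W_1\varphi(K)\Big]\le0 .$$

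The first two terms add up to $\frac12N^2(\mu_\eta^2-\mu_\varepsilon^2)+\frac12\sum_i\varphi'(k_i)$. Dropping the last sum and using $D(0)\le1/\eta$ gives

$$E[Y^2+2\mu_\varepsilon Y]\le\frac{2\Pi}{N^2\eta}+\frac1\sigma E\operatorname{tr}W_1D(K). \tag{C2}$$

The first term on the right tends to zero by (B5).

*Step 2: the noise along slow modes.* Let $\Lambda=\lambda_1(M+\theta\sigma W_1)-1$. Then $\theta\sigma W_1\preceq K+\Lambda$ as quadratic forms. Since $D\ge0$ and $kD(k)\le\varepsilon/(k+\varepsilon)$,

$$\frac1\sigma\operatorname{tr}W_1D(K)\le\frac{\varepsilon\mu_\varepsilon+\Lambda Y}{\theta\sigma^2}. \tag{C3}$$

Put $\vartheta^2=(2\theta+\theta^2)\sigma^2$. We claim that

$$(\Lambda-\vartheta^2\mu_*)_+\to0\quad\text{in }L^2. \tag{C4}$$

Let $W',W''$ be new independent GOE matrices, and put $M'=B+\sigma W'$. Given $B$, the matrix $B+(1+\theta)\sigma W'$ has the same law as $M'+\vartheta W''$. Because $n\gg N$, (B3) and (G1) show that both differences

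$$\Lambda+1-E[\lambda_1(M'+\vartheta W'')\mid B]\qquad\text{and}\qquad\lambda_1(M')-\lambda_1(M)$$

tend to zero in $L^2$.

Fix $\delta>0$ and put $z=\max(1,\lambda_1(M'))+\delta$. Since $\lambda_1(M)<1$, we have $z\to1+\delta$ in $L^2$. By (G2),

$$E[\lambda_1(M'+\vartheta W'')\mid B]\le E[z+\vartheta^2\operatorname{tr}(z-M')^{-1}\mid B].$$

The trace is at most $1/\delta$, and $\nu_{M'}\to\rho_*$ by (G3) and Theorem 1(b). The right side therefore converges in $L^2$ to

$$1+\delta+\vartheta^2G_{\rho_*}(1+\delta)\le1+\delta+\vartheta^2\mu_* .$$

Since $\delta$ is arbitrary, (C4) follows.

*Step 3: conclusion.* Combining (C2) and (C3),

$$EY^2\le o(1)+\frac{\varepsilon\mu_*}{\theta\sigma^2}+E\Big[Y\Big(\frac{\Lambda}{\theta\sigma^2}-2\mu_\varepsilon\Big)\Big].$$

Apply (C4) and the Cauchy–Schwarz inequality. For $a,b\ge0$, the inequality $x^2\le a+bx$ implies $x\le\sqrt a+b$. Hence

$$\limsup_N\|Y\|_2\le\sqrt{\frac{\varepsilon\mu_*}{\theta\sigma^2}}+\theta\mu_*+2\big(\mu_*-G_{\rho_*}(1+\varepsilon)\big).$$

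Take $\theta=\sqrt\varepsilon$ and let $\varepsilon\to0$. The right side vanishes, so $\mu_\eta\to\mu_*$ in $L^2$.

By (C1), $C_N(t)\to C_*(t)$ in probability for each $t$. The convergence is uniform, because the functions are decreasing and $C_*$ is continuous and vanishes at infinity.

### Case (iii): $n\ge e^{\alpha N}$

Put $L=2\sigma+2\sigma\sqrt{\log(2n)/N}+1/\bar\mu$, and suppose $\lambda_1(B)\le-L$. By (G1) and (G2), $\lambda_1(B+\sigma W)\le-1/\bar\mu$ with probability at least $1-1/(2n)$. Such a matrix lies in $\mathcal A$, so $q(B)^n\ge1/2$.

Put $h=L+3s$. Translating the Gaussian density and using the symmetry $B\to-B$ gives, for the operator norm,

$$P_0(\|B+h\|\le3s)\ge e^{-N^2h^2/4s^2}P_0(\|B\|\le3s).$$

Hence $\log(1/Z)\le\kappa N(N+\log n)$. By (B1), $E(1-q)\le e^{-\alpha N/2}$ for large $N$.

Let $M'=B+\sigma W'$ with a new GOE matrix $W'$. The quantity $E(1-q)$ bounds both $P(\lambda_1(M')>1)$ and the total variation distance between the laws of $M$ and $M'$.

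Now raise $\lambda_1(M')$ by $\delta$, keeping $B$, the eigenvectors and the other eigenvalues fixed. The Vandermonde factor increases. If $\lambda_1(W')\le3$, the Gaussian weight is multiplied by at least $e^{-N(6\sigma\delta+\delta^2)/4\sigma^2}$. Therefore

$$P(\lambda_1(M')>1-\delta)\le P(\lambda_1(W')>3)+e^{N(6\sigma\delta+\delta^2)/4\sigma^2-\alpha N/2}.$$

For small $\delta$ this tends to zero, and the same then holds for $M$. ∎

## Appendix D: Comparing the top of the spectrum with the GOE

We use three facts about a log-concave density $f$ on $\mathbb R$ with distribution function $F$.

**(L1)** The function $J=f\circ F^{-1}$ is concave on $(0,1)$, since its derivative is $(f'/f)\circ F^{-1}$. In particular $\int f^2=\int_0^1J\ge\frac12\sup f$.

**(L2)** If the variance is at most $\Delta^2/12$, then $f\ge F(1-F)/\Delta$. Indeed, any density with this variance has $\sup f\ge1/\Delta$, and concavity gives $J(p)\ge p(1-p)\sup f$.

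**(L3)** If a variable $X$ with this density is nonnegative, then $EX^2\le2(EX)^2$ [19].

**Lemma 1.** *Let $\gamma_1\ge\dots\ge\gamma_N$ be the GOE eigenvalues, and put $y_j=\gamma_1-\gamma_j$ for $j\ge2$. Then*

$$E\sum_{j\ge2}\frac{\eta}{y_j(y_j+\eta)}\le5N\sqrt\eta\qquad(N^{-2/3}\le\eta\le1), \tag{D1}$$

$$E\Big(\sum_{j\ge2}y_j^{-2}\Big)^{1/2}\le\kappa N^{2/3}, \tag{D2}$$

$$Ey_j^2\le\kappa(j/N)^{4/3}. \tag{D3}$$

*Proof.* Put $\Sigma_\eta=\sum_{j\ge2}(y_j+\eta)^{-1}$. Integration by parts in $\gamma_1$ gives $E\Sigma_0=\frac N2E\gamma_1\le N$.

Given $\gamma_1$, the unordered $y_j>0$ have density proportional to $\prod_{i<j}|y_i-y_j|\prod_jy_je^{-N(\gamma_1-y_j)^2/4}$, which vanishes at $y_j=0$. Integrating by parts against $(y_j+\eta)^{-1}$ and summing over $j$,

$$E\Big[\Sigma_\eta^2+\sum_j(y_j+\eta)^{-2}\Big]=E\Big[\frac2\eta(\Sigma_0-\Sigma_\eta)+N(\gamma_1+\eta)\Sigma_\eta\Big]-N(N-1).$$

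Put $X=N-\Sigma_\eta$. Using $E\gamma_1\le2$, $\Sigma_\eta\ge0$ and $\operatorname{Var}\gamma_1\le2/N$, we obtain

$$\begin{aligned}EX^2&\le N+\frac2\eta EX+N\,E[(\gamma_1-E\gamma_1+\eta)(N-X)]\\&\le N+N^2\eta+\Big(\frac2\eta+\sqrt{2N}+N\eta\Big)\|X\|_2 .\end{aligned}$$

Each of $1/\eta$, $\sqrt N$ and $N\eta$ is at most $a=N\sqrt\eta$. So $\|X\|_2^2\le2a^2+(3+\sqrt2)a\|X\|_2$, which gives $\|X\|_2\le5a$. The left side of (D1) is $E(\Sigma_0-\Sigma_\eta)\le EX$, and (D1) follows.

At $\eta=N^{-2/3}$, (D1) gives $E\sum_{y_j\le\eta}y_j^{-1}\le10N^{2/3}$ and $E\sum_{y_j>\eta}y_j^{-2}\le10N^{4/3}$. These imply (D2).

The ordered eigenvalues have a log-concave joint density, so $y_j$ is log-concave, as exploited in Ref. [20]. By (L3), for (D3) it suffices to show that $2-E\gamma_j\le\kappa(j/N)^{2/3}$. This is immediate for $j>N/8$, since $E\gamma_j\ge-2$.

For $j\le N/8$ we use the tridiagonal model [21]. It has the GOE spectrum, and its independent entries are $\mathcal N(0,2/N)$ on the diagonal and $\chi_{N-i}/\sqrt N$ in position $(i,i+1)$. Put $L=\lfloor(N/j)^{1/3}\rfloor\ge2$. For $b=0,\dots,j-1$, take the unit vector with entries $\sqrt{2/L}\sin(\pi(i-bL)/L)$ for $bL<i<(b+1)L$, and zero elsewhere.

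The supports are disjoint and not adjacent, so $\gamma_j\ge\min_bQ_b$, where the $Q_b$ are the Rayleigh quotients. Since $E\chi_m\ge\sqrt{m-1}$ and $\operatorname{Var}\chi_m\le1$,

$$EQ_b\ge2\cos(\pi/L)\sqrt{1-jL/N},\qquad\operatorname{Var}Q_b\le\frac{12}{NL}.$$

Therefore $E\gamma_j\ge\min_bEQ_b-(12j/NL)^{1/2}\ge2-\kappa(j/N)^{2/3}$. ∎

The next lemma says that independent noise spreads the top eigenvalues. Its first part is the gap monotonicity of Dyson Brownian motion (see Ref. [22]), and we include the short proof. The second part replaces, for the top eigenvalue, the general density bound of order $N$ in Ref. [23].

**Lemma 2.** *Let $M=B+\sigma W$, where the GOE matrix $W$ is independent of $B$. There is a coupling in which $\lambda_1-\lambda_j\ge\sigma y_j$ for all $j\ge2$. The density of $\lambda_1$ is at most $\kappa N^{2/3}$.*

*Proof.* We may condition on $B$. Suppose first that its spectrum is simple. The eigenvalues of $M$ have the law, at time $\sigma^2$, of the solution to

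$$d\lambda_i=\sqrt{2/N}\,db_i+\frac1N\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j}$$

started from the spectrum of $B$. This equation has a unique strong solution, without collisions [24].

Run a second solution with the same Brownian motions $b_i$, started from the spectrum of $\varepsilon B$, where $0<\varepsilon<1$. The drift of the spacing $\lambda_i-\lambda_{i+1}$ is

$$\frac1N\Big[\frac2{\lambda_i-\lambda_{i+1}}-\sum_{j\ne i,i+1}\frac{\lambda_i-\lambda_{i+1}}{(\lambda_i-\lambda_j)(\lambda_{i+1}-\lambda_j)}\Big],$$

which is nondecreasing in every other spacing. The difference of the two spacing vectors thus solves a linear differential equation whose coefficients are continuous in time and nonnegative off the diagonal. It starts nonnegative, so it stays nonnegative. Letting $\varepsilon\to0$, and approximating a general $B$, gives the coupling as a weak limit.

Now condition on the eigenvectors and on $\lambda_2,\dots,\lambda_N$. For some constant $x_0$, the density of $\lambda_1$ on $x>\lambda_2$ is

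$$h(x)\propto e^{-N(x-x_0)^2/4\sigma^2}\prod_{j\ge2}(x-\lambda_j).$$

Its curvature does not depend on $x_0$:

$$H(x):=-(\log h)''(x)=\frac N{2\sigma^2}+\sum_{j\ge2}\frac1{(x-\lambda_j)^2}.$$

Put $a=\frac12H(x)^{-1/2}\le\frac12(x-\lambda_2)$. Then $H\le4H(x)$ on $[x-a,x+a]$, so $h(x+u)h(x-u)\ge h(x)^2/e$ for $0\le u\le a$. It follows that

$$1\ge\int_0^a[h(x+u)+h(x-u)]\,du\ge2a\,h(x)/\sqrt e,$$

that is, $h\le\sqrt{eH}$. By (L1), $\sup h\le2\sqrt e\int h\sqrt H$. The unconditional density is therefore at most $2\sqrt e\,E\sqrt{H(\lambda_1)}$. The coupling and (D2) bound this by $\kappa N^{2/3}$. ∎

In the other direction, a convex constraint compresses the spectrum. Using the Hessian of the logarithmic repulsion to control the edge, as we do below, follows Ref. [25].

**Lemma 3.** *Suppose that the law of $M$ has a log-concave, rotation-invariant density relative to Model 1. Then $\lambda_1$ has a log-concave density, and*

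$$E(\lambda_1-\lambda_j)^2\le\kappa(j/N)^{4/3},\qquad\operatorname{Var}\lambda_1\le\kappa N^{-4/3}.$$

*Proof.* Caffarelli's theorem [26] states that the optimal transport map $T$ from an isotropic Gaussian to a measure with log-concave relative density is 1-Lipschitz. The map is also monotone, and by uniqueness it commutes here with orthogonal conjugation.

Conjugating by diagonal sign matrices shows that $T(\operatorname{diag}x)$ is a diagonal matrix $\operatorname{diag}b$. Comparing $x$ with the vector in which $x_i$ and $x_j$ are exchanged gives $0\le b_i-b_j\le x_i-x_j$ whenever $x_i>x_j$. This is a coupling with $\lambda_1-\lambda_j\le cy_j/\sqrt2$, and (D3) gives the first bound.

On the convex set of ordered eigenvalues, the joint density is $e^{-U_0}$ times a log-concave function, where $U_0$ has Hessian

$$\mathcal H(u)=\frac N{c^2}\sum_iu_i^2+\sum_{i<j}\frac{(u_i-u_j)^2}{(\lambda_i-\lambda_j)^2}.$$

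So $\lambda_1$ is log-concave [18]. The Brascamp–Lieb inequality [27] bounds the variance of a function by the mean of the inverse Hessian form on its gradient. It remains valid with the extra log-concave factor, by smooth approximation. Thus

$$\operatorname{Var}\lambda_1\le E\sup_u\frac{u_1^2}{\mathcal H(u)}.$$

Let $\bar u_j$ be the average of $u_1,\dots,u_j$. For $j/2\le i\le j$, the Cauchy–Schwarz inequality gives

$$|\bar u_i-\bar u_j|\le\Big(\frac1{ij}\sum_{a\le i,\ b\le j}(u_a-u_b)^2\Big)^{1/2}\le\frac{2(\lambda_1-\lambda_j)}j\sqrt{\mathcal H(u)}.$$

Also $|\bar u_N|\le(c/N)\sqrt{\mathcal H(u)}$. Telescope from $u_1=\bar u_1$ along $j_l=\min(2^l,N)$, for $1\le l\le\lceil\log_2N\rceil$. The first bound of the lemma and Minkowski's inequality then give

$$\sqrt{\operatorname{Var}\lambda_1}\le\frac cN+\kappa N^{-2/3}\sum_lj_l^{-1/3}\le\kappa N^{-2/3}.\qquad∎$$

## Appendix E: Scaling of the time scales with system size

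Here we prove Theorem 3. Let $P'$ be $P_0$ conditioned on the stability of $M_2,\dots,M_n$ only. Under $P'$, the noise $W_1$ is a GOE matrix independent of $B$, so Lemma 2 applies to $M$.

Under $P_0$, given $M_1$, the other $M_a$ are Gaussian with fixed covariance and a mean that is linear in $M_1$. The conditional probability that they are all stable is therefore a log-concave function of $M_1$ [18], and it is rotation invariant. So Lemma 3 applies under $P'$, and also under $P=P'(\,\cdot\mid\lambda_1<1)$.

Let $f$ and $F$ be the density and distribution function of $\lambda_1$ under $P'$. Then $S(\varepsilon)=F(1-\varepsilon)/F(1)$, so

$$p_n=F(1),\qquad\Pi=f(1)/p_n . \tag{E1}$$

Choose $\Delta=\kappa N^{-2/3}$ such that $\operatorname{Var}\lambda_1\le\Delta^2/12$ under both $P$ and $P'$.

**Part (b).** Lemma 2 and (E1) give $p_n\le\kappa N^{2/3}/\Pi$. Fact (L2) and (E1) give $1-p_n\le\Pi\Delta$. Both claims now follow from (B5).

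**Part (a).** The function $J$ in (L1) is concave and nonnegative. Hence $(1-p_n)f(x)\le f(1)$ for every $x<1$. Adding $p_nf(x)\le p_n\kappa N^{2/3}$ and dividing by $p_n$ gives $f(x)/p_n\le\Pi+\kappa N^{2/3}$. This bounds the density of $g_0$ under $P$, so

$$P(g_0<\varepsilon)\le(\Pi+\kappa N^{2/3})\,\varepsilon . \tag{E2}$$

With (B5), this is the upper bound on $\tau_{\max}$.

For the lower bound, (B4) reads $P(g_0>\varepsilon)=S(\varepsilon)\le e^{-\Pi\varepsilon}$. Thus $\tau_{\max}\gtrsim N^2/n$.

Next, (L2) applied under $P$ gives $-S'\ge S(1-S)/\Delta$ on $(0,\infty)$. The odds $S/(1-S)$ therefore decay at rate at least $1/\Delta$. At $\varepsilon=\Delta$ they are at most $1/(\Pi\Delta)$, by (B4). Hence

$$P(g_0>\Delta+x)\le\frac{e^{-x/\Delta}}{\Pi\Delta}\qquad(x\ge0).$$

Since $\Pi\Delta$ is of order $N^{4/3}/n$, this gives $g_0\lesssim\ell N^{-2/3}$, which completes (a).

**Part (c).** Let $1\le t\le N^{2/3}/\ell$ and $j=\lceil Nt^{-3/2}\rceil$. Part (a) and Lemma 3 give $k_j=g_0+(\lambda_1-\lambda_j)\lesssim1/t$. Therefore

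$$C_N(t)\ge\frac jN\,\frac{e^{-k_jt}}{k_j}\gtrsim t^{-1/2}.$$

For the upper bound, $p_n\to1$ by (b), so we may work under $P'$ on the event that $M$ is stable. In the coupling of Lemma 2, $k_i\ge\sigma y_i$ for $i\ge2$. With $\eta=1/t$,

$$\frac{e^{-k_it}}{k_i}\le\frac1{k_i(1+k_it)}\le\frac{\kappa\eta}{y_i(y_i+\eta)}.$$

By (D1), these modes contribute at most $\kappa t^{-1/2}$ to $C_N(t)$ in mean. The first mode contributes at most $\tau_{\max}/N\lesssim N^{-1/3}\le t^{-1/2}$. So $C_N(t)\asymp t^{-1/2}$.

Finally, $\mu(M)\to\mu_*$ by Theorem 2(ii). Part (a), the coupling and (D2) give $\sum_i\tau_i^2\lesssim N^{4/3}$, and hence $\tau_{\rm corr}\lesssim N^{1/3}$.

For the lower bound, $\tau_{\rm corr}\ge tR_N(t)$ for every $t$, because $R_N$ is decreasing. If $N^{2/3}/\ell\ge1$, take $t=N^{2/3}/\ell$. Otherwise take $t=1$ and use Theorem 2(ii). In both cases $\tau_{\rm corr}\gtrsim N^{1/3}\ell^{-1/2}$. ∎
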